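# FRGD: How Many Random Bits Does Stochastic Recursive Gradient Descent Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive gradient methods such as SSRGD find an $\epsilon$-stationary point of an average of $n$ smooth nonconvex functions with $O(n+\sqrt nK)$ stochastic gradients, where $K=L\Delta/\epsilon^2$. Deterministic methods need order $nK$. We ask how much randomness this saving requires, and in particular whether the minibatches can be generated from a short seed. The answer is $\Theta(K)$ bits, a constant number per iteration.

We give a variant of SSRGD, called FRGD, that keeps the optimal gradient complexity and uses $O(K+\log n)$ random bits in total. Conversely, any algorithm whose sampled indices are determined by $R$ bits needs $\Omega(n^{1-O(R/K)}K/\log n)$ gradients. This holds even if its query points are arbitrary and its perturbations use unlimited randomness. Thus $o(K)$ bits give no polynomial gain over gradient descent. For very large sums with bounded variance, the rate $O(\epsilon^{-3})$ takes $\Theta\big(\frac{\log n}{\epsilon^2\log(1/\epsilon)}\big)$ sampling bits. The lower bounds come from a fixed smooth function that learns the seed from the iterates.

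## 1 Introduction

Many learning problems ask for an approximate stationary point of an average $f=\frac1n\sum_i f_i$ of smooth nonconvex losses. Write $K=L\Delta/\epsilon^2$, where $L$ is the smoothness constant, $\Delta$ bounds the initial gap and $\epsilon$ is the target gradient norm. Gradient descent (GD) uses $O(nK)$ component gradients, and no deterministic method does better (Emmenegger et al., 2022).

Methods built on the recursive estimator of Nguyen et al. (2017), such as SPIDER (Fang et al., 2018) and SSRGD (Li, 2019), use only $O(n+\sqrt nK)$. This is optimal under mean-squared smoothness (Fang et al., 2018; Zhou and Gu, 2019) and also when every component is smooth (Peng et al., 2026). Randomness is therefore worth a factor of $\sqrt n$, but these results do not say how much of it is needed.

Two facts from the analysis of SSRGD make this concrete. First, the estimation error is a martingale because every iteration draws a new minibatch. Second, to prove escape from saddle points, Li (2019) runs the method twice with the *same* minibatches and shows that a tiny initial difference grows exponentially. Such growth can also act on the sampling error. A function might magnify the trace that a minibatch leaves in the iterate, read it, and anticipate later minibatches drawn from the same seed. This leads to our question:

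> Can the minibatches of a recursive gradient method be generated from a short seed, or does every iteration use up randomness?

To our knowledge, earlier lower bounds treat deterministic methods and methods with unlimited randomness, but no budget in between. This includes the convex separation of Woodworth and Srebro (2016). Shuffling variants of SVRG and SARAH can run with a fixed order, but their nonconvex guarantee is $O(nK)$ (Medyakov et al., 2025; Nguyen et al., 2025). Outside optimization, Hoza and Klivans (2018) recycle the coins of an estimator over adaptively chosen queries, at a loss in accuracy that grows with the dimension.

**Table 1: Gradient complexity and sampling randomness for nonconvex finite sums.**

| Algorithm or bound | Stochastic gradients | Sampling bits |
|---|---|---|
| GD | $O(nK)$ | $0$ |
| SPIDER, SSRGD | $O(n+\sqrt nK)$ | $O(\sqrt nK\log n)$ |
| The same, with pairwise independent minibatches | $O(n+\sqrt nK)$ | $O(K\log n)$ |
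| **FRGD (this paper)** | $O(n+\sqrt nK)$ | $O(K+\log n)$ |
| Lower bound (Peng et al., 2026) | $\Omega(n+\sqrt nK)$ | unlimited |
| Lower bound (Emmenegger et al., 2022) | $\Omega(nK)$ | deterministic methods |
| **Lower bound (this paper)** | $\Omega\big(n^{1-O(R/K)}K/\log n\big)$ | $R$ |

**Note:** Our lower bound charges for every bit that influences the sampled indices, whether it comes from a coin or from the oracle (Definition 2). The two earlier lower bounds let the indices depend freely on oracle replies, so ours does not subsume them.

### 1.1 Our Contributions

- We show that $O(K+\log n)$ random bits suffice for the optimal gradient complexity. One minibatch, described by $O(\log n)$ bits, can safely be reused for $\Theta(\log n)$ iterations.
- We prove that $\Omega(K)$ sampling bits are necessary for any polynomial improvement over GD in the dependence on $n$. The two bounds agree up to a constant factor.
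- We determine the number of sampling bits for the $O(\epsilon^{-3})$ rate under bounded variance. The gradient complexity is then independent of $n$, but the $\log n$ bits that name a component must be paid again every $\Theta(\log(1/\epsilon))$ iterations.

The lower bound borrows several ideas. Tracing a sample from its average underlies the fingerprinting attacks of Hardt and Ullman (2014) and Steinke and Ullman (2015). Schliserman et al. (2024) build losses that record the sample in the iterate of GD or SGD. Copying a state and measuring the copies is familiar from quantum information, as is amplification by nonlinear maps (Abrams and Lloyd, 1998). Chains and random rotations are standard in oracle complexity (Nesterov, 2004; Woodworth and Srebro, 2016; Carmon et al., 2020).

The new difficulty is that the tracing must be done by one fixed function with Lipschitz gradient. That function has no memory, and its gradients expose the very marks it reads.

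## 2 Preliminaries

**Notation:** Let $[n]=\{1,\dots,n\}$, and let $\log$ have base 2. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrix variables. For a subspace $X$ of a Euclidean space, $\mathrm{Sym}(X)$ is the space of symmetric matrices with range in $X$. PSD means positive semidefinite. For a multiset $I$, let $f_I=\frac1{|I|}\sum_{i\in I}f_i$.

We minimize $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$, with no restriction on $d$, and assume $K=L\Delta/\epsilon^2\ge1$.

**Assumption 1 (Gradient Lipschitz).** Each $f_i$ is $L$-smooth, meaning that $\nabla f_i$ is $L$-Lipschitz. Also $f(0)-\inf f\le\Delta$.

**Assumption 2 (Bounded Variance).** $\|\nabla f_i(x)-\nabla f(x)\|\le\sigma$ for all $i$ and $x$.

Assumption 2 is in force only where stated.

**Definition 1.** A random point $\hat x$ is *$\epsilon$-stationary in expectation* if $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$.

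An algorithm makes queries $(i_q,x_q)$ for $q=1,\dots,Q$, receives $f_{i_q}(x_q)$ and $\nabla f_{i_q}(x_q)$, and outputs $\hat x$. Its choices are measurable functions of its coins and the earlier replies. Its *schedule* is the sequence $(i_1,\dots,i_Q)$.

**Definition 2.** An algorithm *uses $R$ sampling bits* if its schedule always lies in a list $\Pi\subseteq[n]^Q$ with $|\Pi|\le2^R$. The list may depend on the problem parameters and on $d$, but not on the functions.

This covers every way of generating the indices from an $R$-bit seed. Randomness used only for query points, such as the perturbations of SSRGD, is free. Feedback is charged at its length. For example, the data-dependent epoch lengths of SSRGD cost $O(\log n)$ bits per epoch.

## 3 Frugal Recursive Gradient Descent

We may assume $n\ge256$, since GD suffices otherwise. We may also assume that $n$ is a power of two. To arrange this, pad with zero functions up to the next power $n'$ and multiply the original components by $n'/n$. This leaves $f$ unchanged and at most doubles $n$ and $L$.

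The routine $\mathrm{Sample}(b)$ returns $b$ pairwise independent uniform indices from $2\log n$ fresh bits (Proposition 1). FRGD groups the iterations into *blocks* of length $J$, and the blocks into *epochs* of $m$ blocks.

**Algorithm 1: Frugal Recursive Gradient Descent (FRGD)**

**Input:** batch size $B$ with $256\le B\le n$. Set $x_0=0$ and
$$\eta=\frac1{4L},\qquad J=\Big\lfloor\frac{\log B}8\Big\rfloor,\qquad b=16^J,\qquad m=\Big\lfloor\frac{\sqrt B}J\Big\rfloor,\qquad b'=mJ^2 .$$
Let $T$ be the least power of two with $T\ge16K$. For $s=0,1,2,\dots$, until $x_T$ has been computed:

1. Set $z_s=x_{sJ}$.
2. If $m$ divides $s$, start an epoch. Set $u_s=\nabla f(z_s)$ if $B=n$, and $u_s=\nabla f_{\mathrm{Sample}(B)}(z_s)$ if $B<n$.
3. If $m$ does not divide $s$, draw $I'=\mathrm{Sample}(b')$ and set $u_s=u_{s-1}+\nabla f_{I'}(z_s)-\nabla f_{I'}(z_{s-1})$.
4. Draw $I=\mathrm{Sample}(b)$. For $t=sJ,\dots,sJ+J-1$, set
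$$v_t=u_s+\nabla f_I(x_t)-\nabla f_I(z_s),\qquad x_{t+1}=x_t-\eta v_t .$$

**Output:** $x_t$ for a uniform $t\in\{0,\dots,T-1\}$.

Step 4 is the recursive estimator of SSRGD with the minibatch held fixed, so that the recursion telescopes. Reuse makes its error biased. Step 3 discards that error at the end of each block, which keeps the bias from accumulating. The two-level form follows nested variance reduction (Zhou et al., 2018).

## 4 Convergence Results and Lower Bounds

Section 5 outlines the arguments, and Appendix B contains the proofs.

### 4.1 Nonconvex Finite-sum Problem

**Theorem 1.** Under Assumption 1, FRGD with $B=n$ finds an $\epsilon$-stationary point in expectation using $O(n+\sqrt nK)$ stochastic gradients and $O(K+\log n)$ random bits in total.

**Theorem 2.** There is an absolute constant $c>0$ such that the following holds. Let $n\ge2$ and $Q\ge1$, and let $k$ be an integer with
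$$1\le k\le\frac{cK}{\log\min\{n,Q+1\}} .$$
Suppose an algorithm makes $Q$ queries and uses $R$ sampling bits, where
$$R<k\log\frac{nk}{2eQ}. \tag{1}$$
Then there is an instance satisfying Assumption 1, and Assumption 2 with $\sigma=\sqrt{L\Delta}$, on which $\|\nabla f(\hat x)\|\ge2\epsilon$ with probability at least $0.99$.

Taking $k=\lfloor cK/\log n\rfloor$ and comparing with Theorem 1 answers our question.

**Corollary 1.** Let $K\ge(\log n)/c$. An algorithm that uses $R$ sampling bits and finds an $\epsilon$-stationary point in expectation under Assumption 1 needs
$$Q\ \ge\ \frac{cK}{4e\log n}\; n^{\,1-2R/(cK)}$$
queries. In particular, fix $\alpha\in(0,\frac12]$, and let $n\to\infty$ with $K\ge n^\alpha$. Then $\Theta(K)$ sampling bits are necessary and sufficient for gradient complexity $O(n^{1-\alpha}K)$.

### 4.2 Large Sums with Bounded Variance

When $n\gg\sigma^2/\epsilon^2$, SSRGD treats the sum as an online problem and never computes a full gradient. FRGD does the same.

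**Theorem 3.** Under Assumptions 1 and 2, suppose $B:=\max\{256,\lceil16\sigma^2/\epsilon^2\rceil\}\le n$. Then FRGD finds an $\epsilon$-stationary point in expectation using $O(B+\sqrt BK)$ stochastic gradients and
$$O\Big(\frac{K\log n}{\log B}+\log n\Big)$$
random bits in total.

**Theorem 4.** Fix $L,\Delta,\sigma>0$, and let $\epsilon\to0$ with any $n\ge B$. Under Assumptions 1 and 2,
$$\Theta\Big(\frac{\log n}{\epsilon^2\log(1/\epsilon)}\Big)$$
sampling bits are necessary and sufficient to find an $\epsilon$-stationary point in expectation with $O(\epsilon^{-3})$ stochastic gradients.

## 5 Overview of the Proofs

### 5.1 Reusing a Minibatch

Once a minibatch has been used, the iterate depends on it and the usual variance bound fails. We compare the iterates with a shadow trajectory that does not depend on the minibatch. The sampling error has relative size $b^{-1/2}$, and smoothness lets it grow by only a constant factor per step. Reuse is therefore harmless for a small multiple of $\log b$ steps.

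**Lemma 1 (Reuse).** In block $s$, let $e(x)=\nabla f_I(x)-\nabla f_I(z_s)-\nabla f(x)+\nabla f(z_s)$. Conditionally on everything before $I$ is drawn,
$$\sum_{j=0}^{J-1}\mathbb E\|e(x_{sJ+j})\|^2\le\frac{\|u_s\|^2}{15}.$$

Since $u_s=v_{sJ}$, this error is absorbed by the negative step-length term in the descent inequality.

### 5.2 Learning the Seed

**A search game.** Let $\mathcal A=[n]\cup\{*\}$, and consider the tree of words over $\mathcal A$ of length at most $k$. At each internal node $w$, a set $Z_w$ of $\lceil n/2\rceil$ components holds a *key*. After reaching $w$, a query to $l\in Z_w$ opens the child $wl$. The new node thus records whose key was used. After $n$ queries, all children are open.

Formally, a schedule $\pi=(i_1,\dots,i_Q)$ has arrival times $\tau_\pi(\emptyset)=0$ and
$$\tau_\pi(wl)=\tau_\pi(w)+\begin{cases}\omega_\pi(w,l),&l\in Z_w,\\ n,&l\in\mathcal A\setminus Z_w.\end{cases}$$
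Here $\omega_\pi(w,l)$ is the least $j\in[n]$ with $i_{\tau_\pi(w)+j}=l$, or $n$ if there is no such $j$.

We withhold keys from the components that are likely to be sampled next. Each stage then either takes many queries or reveals information about the schedule.

**Lemma 2 (Delay).** If $|\Pi|\le2^R$ and (1) holds, the sets $Z_w$ can be chosen so that $\tau_\pi(w)>Q$ for every $\pi\in\Pi$ and every word $w$ of length $k$.

**From the game to a smooth function.** Let $M=\min\{n,Q+1\}$. We realize one stage with $O(\log M)$ layers of a chain, each costing $O(\epsilon^2/L)$ of the initial gap. There are four obstacles.

1. *Keys must survive averaging.* All keys share a common direction, and each also has a private mark. Reading a mark exposes it, so we spread it along a path that takes $M$ queries to uncover.
2. *Marks are faint.* Repeated squaring $Y\mapsto Y\otimes Y$ produces $\mathrm{poly}(M)$ copies of the state in $O(\log M)$ layers. A map with bounded derivatives can then read a mark from one of the copies.
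3. *Amplification can create unwanted stationary points.* Our variables are symmetric matrices, and all forces between layers are PSD on the PSD cone. Such forces cannot cancel.
4. *Queries may leave the span of past gradients.* We flatten the function near each reachable subspace and hide it by a random rotation. These subspaces are not coordinate subspaces, so we prove a general flattening lemma (Lemma 6).

A stage can reveal about $\log n$ bits in $O(\log M)$ layers. This matches the rate at which FRGD draws them.

## 6 Conclusion

Optimal variance reduction for nonconvex finite sums consumes a constant number of sampling bits per iteration. A minibatch can be reused for logarithmically many steps, but no short seed can supply a whole run on every function.

The lower bound has three limitations. It does not bound the coins of an algorithm that selects its indices using many bits of oracle feedback. Its dimension is finite but enormous. It also gives no control of the Hessian Lipschitz constant, so it does not settle the randomness needed for the second-order guarantee of SSRGD. The exact exponent of $n$ when $R$ is a small constant times $K$ also remains open.

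## Appendix A: Tools

**Proposition 1 (Two-point Sampling; Chor and Goldreich, 1989).** Let $n$ be a power of two and let $b\le n$. Identify $[n]$ with the field of order $n$, and fix distinct elements $c_1,\dots,c_b$. For independent uniform $\beta_1,\beta_2$, the entries of $I=(\beta_1+\beta_2c_j)_{j\le b}$ are uniform and pairwise independent. Hence, for fixed vectors $y_1,\dots,y_n$,
$$\mathbb E\Big\|\frac1b\sum_{i\in I}y_i-\frac1n\sum_{i=1}^ny_i\Big\|^2\le\frac1{bn}\sum_{i=1}^n\|y_i\|^2 .$$

**Proposition 2 (Standard Matrix Facts).**

1. A symmetric $Y$ is PSD if and only if $\langle Y,Z\rangle\ge0$ for every PSD $Z$.
2. If $0\preceq Y\preceq Z$, then $\|Y\|\le\|Z\|$.
3. We have $\|Y\otimes Z\|=\|Y\|\|Z\|$, and Kronecker products of PSD matrices are PSD.
4. The projection of a symmetric $Y$ onto $\{Z\succeq0:\|Z\|\le1\}$ is $\bar Y=Y_+/\max\{1,\|Y_+\|\}$, where $Y_+$ is the positive part of $Y$.
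5. The function $\frac12\|Y-\bar Y\|^2$ is $1$-smooth, with gradient $Y-\bar Y$.

We also fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$.

## Appendix B: Missing Proofs

### B.1 Proofs for FRGD

**Proof of Lemma 1.** Write $z=z_s$ and $u=u_s$, and number the iterates of the block from $x_0=z$. Define the shadow trajectory by $y_0=z$ and
$$y_{j+1}=y_j-\eta\big(u+\nabla f(y_j)-\nabla f(z)\big).$$
It does not depend on $I$. From $\|y_{j+1}-z\|\le(1+\eta L)\|y_j-z\|+\eta\|u\|$ we get $L\|y_j-z\|\le2^j\|u\|$. Put $\theta=\|u\|/\sqrt b$. Proposition 1 gives $(\mathbb E\|e(y_j)\|^2)^{1/2}\le2^j\theta$.

The two trajectories satisfy
$$x_{j+1}-y_{j+1}=x_j-y_j-\eta\big(\nabla f_I(x_j)-\nabla f_I(y_j)\big)-\eta e(y_j).$$
Thus $\delta_j=L(\mathbb E\|x_j-y_j\|^2)^{1/2}$ obeys $\delta_0=0$ and $\delta_{j+1}\le2\delta_j+2^j\theta$. By induction, $\delta_j\le j2^{j-1}\theta$. Since $e$ is $2L$-Lipschitz,
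$$(\mathbb E\|e(x_j)\|^2)^{1/2}\le2^j\theta+2\delta_j\le(1+j)2^j\theta\le4^j\theta .$$
The squares sum over $j<J$ to at most $16^J\theta^2/15=\|u\|^2/15$. $\square$

**Proof of Theorems 1 and 3.** We use the descent inequality from Li (2019, Section 5.1), valid for any $L$-smooth $f$ and $x_{t+1}=x_t-\eta v_t$:
$$f(x_{t+1})\le f(x_t)-\frac\eta2\Big(\|\nabla f(x_t)\|^2+(1-\eta L)\|v_t\|^2-\|v_t-\nabla f(x_t)\|^2\Big). \tag{2}$$
Fix an epoch, possibly truncated, with $T_0\le mJ\le\sqrt B$ iterations. Summing over its iterations, put
$$\mathcal G=\sum_t\mathbb E\|\nabla f(x_t)\|^2,\qquad \mathcal V=\sum_t\mathbb E\|v_t\|^2,\qquad \mathcal E=\sum_t\mathbb E\|v_t-\nabla f(x_t)\|^2 .$$

Under Assumption 2, the padded components satisfy $\frac1n\sum_i\|\nabla f_i\|^2\le2(\sigma^2+\|\nabla f\|^2)$. The estimate in Step 2 therefore has mean squared error at most $2(\sigma^2+\mathcal G)/B$. If $B=n$, this error is zero and we may set $\sigma=0$ below.

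Each $I'$ is fresh, so $u_s-\nabla f(z_s)$ is a martingale within the epoch. Also $\|z_s-z_{s-1}\|^2\le\eta^2J\sum_t\|v_t\|^2$, where the sum runs over block $s-1$. By Proposition 1,
$$\mathbb E\|u_s-\nabla f(z_s)\|^2\le\frac{2(\sigma^2+\mathcal G)}B+\frac{L^2\eta^2J}{b'}\mathcal V .$$
In block $s$ we have $v_t-\nabla f(x_t)=u_s-\nabla f(z_s)+e(x_t)$ and $u_s=v_{sJ}$. Using Lemma 1, $b'=mJ^2$ and $B\ge256$, we obtain
$$\mathcal E\le\frac{4T_0\sigma^2}B+\frac14\mathcal G+\Big(\frac18+\frac2{15}\Big)\mathcal V .$$
The coefficient of $\mathcal V$ is less than $1-\eta L=\frac34$. Summing (2) over all epochs gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{32L\Delta}{3T}+\frac{16\sigma^2}{3B}\le\epsilon^2 .$$
Jensen's inequality shows that the output is $\epsilon$-stationary in expectation.

An epoch costs at most $B+2mJb+2mb'\le5B$ gradients, and $mJ\ge\sqrt B/2$. The total is therefore $O(B+\sqrt BK)$. Each block calls Sample twice, so the number of random bits is at most
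$$4\lceil T/J\rceil\log n+\log T=O\Big(\frac{K\log n}{\log B}+\log n\Big).\qquad\square$$

### B.2 Proofs for the Lower Bounds

#### B.2.1 The search game

**Proof of Lemma 2.** Let $\lambda=k/Q$ and $\Phi(w)=\sum_{\pi\in\Pi}e^{-\lambda\tau_\pi(w)}$, so that $\Phi(\emptyset)\le2^R$. We choose the sets $Z_w$ from the root downwards.

Fix $w$ and $\pi$. Among the $n$ numbers $\omega_\pi(w,l)$ with $l\in[n]$, those below $n$ are distinct. The $j$-th smallest is thus at least $j$, and
$$\sum_{l\in[n]}e^{-\lambda\omega_\pi(w,l)}\le\sum_{j\ge1}e^{-\lambda j}\le\frac1\lambda .$$
Give $l\in[n]$ the score $\sum_{\pi\in\Pi}e^{-\lambda(\tau_\pi(w)+\omega_\pi(w,l))}$. The scores sum to at most $\Phi(w)/\lambda$.

Let $Z_w$ consist of the $\lceil n/2\rceil$ indices with the smallest scores. Then $\Phi(wl)\le\frac2{\lambda n}\Phi(w)$ for $l\in Z_w$. The same bound holds for every other $l\in\mathcal A$, since $e^{-\lambda n}\le\frac1{\lambda n}$.

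For a word $w$ of length $k$, condition (1) now gives
$$e^{-\lambda\tau_\pi(w)}\le\Phi(w)\le2^R\Big(\frac{2Q}{nk}\Big)^k<e^{-k}.$$
Hence $\tau_\pi(w)>Q$. $\square$

#### B.2.2 Keys and marks

Recall that $M=\min\{n,Q+1\}$. Let $H$ have an orthonormal basis consisting of $e_0$ and $e_{i,p}$ for $i\in[n]$ and $p\in[M]$. We call $e_{i,1},\dots,e_{i,M}$ the *path* of $i$. Define the unit keys $a_i$ and a vector $\xi$ orthogonal to all of them:
$$a_i=\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt M}\sum_{p=1}^Me_{i,p}\Big),\qquad \xi=e_0-\sqrt M\sum_{i=1}^ne_{i,M}.$$
With the convention $x_{l,0}=0$, define symmetric operators on $H$ by
$$x^\top G_lx=\frac18\sum_{p=1}^M(x_{l,p}-x_{l,p-1})^2\quad(l\in[n]),\qquad G_*=\frac{\xi\xi^\top}{2\|\xi\|^2},\qquad G_0=I-\sum_{l\in\mathcal A}G_l .$$
They are all PSD, because $\sum_{l\in[n]}G_l\preceq I/2$ and $G_*\preceq I/2$.

For $S\subseteq[n]$ and an integer $j\ge0$, let
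$$H(S,j)=\begin{cases}\mathrm{span}\{a_i,e_{i,1},\dots,e_{i,j}:i\in S\},&j<M,\\ H,&j\ge M.\end{cases}$$

**Lemma 3 (Marks).** Let $|S|\le j\le Q$.

1. $G_lH(S,j)\subseteq H(S,j+1)$ for all $l\in\mathcal A\cup\{0\}$.
2. If $j<n$, then $G_lH(S,j)=\{0\}$ for all $l\in\mathcal A\setminus S$.
3. $x^\top G_0x\le\big(1-\frac1{24M^3}\big)\|x\|^2$ for all $x\in H(S,j)$.

**Proof.** Since $j\le Q$, either $j<M$ or $j\ge M=n$. In the second case, parts 1 and 2 need no proof.

Suppose $j<M$. Then $\xi\perp H(S,j)$, so $G_*$ vanishes on this space. For $l\in[n]$, the operator $G_l$ sees only the path of $l$ and is tridiagonal on it. Moreover, $G_la_l$ is a multiple of $e_{l,1}$. These facts give parts 1 and 2.

For part 3, let $\delta_l=x^\top G_lx$ and $\delta=\sum_{l\in\mathcal A}\delta_l=\|x\|^2-x^\top G_0x$. By Cauchy–Schwarz, $x_{l,p}^2\le8M\delta_l$. Hence $\sum_{l,p}x_{l,p}^2\le8M^2\delta$.

In both cases, $x$ is nonzero on at most $M$ paths. Also $\langle\xi,x\rangle^2\le4M^2\delta_*$, because either the left side vanishes or $\|\xi\|^2=1+M^2$. From $x_0=\langle\xi,x\rangle+\sqrt M\sum_lx_{l,M}$ we get
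$$x_0^2\le8M^2\delta_*+2M^2\sum_{l\in[n]}8M\delta_l\le16M^3\delta .$$
Therefore $\|x\|^2\le24M^3\delta$. $\square$

#### B.2.3 The chain

Let $N=2^\nu$ be the least power of two with $N\ge96M^3$. We construct *memory spaces* $D_0,\dots,D_k$. Each $D_s$ is an orthogonal sum of pieces $D_w$ labelled by the words $w$ of length $s$. Start with $D_0=D_\emptyset=\mathbb R$.

Given $D_s$, let $E_s=D_s\otimes H$. For $\mathbf l\in(\mathcal A\cup\{0\})^N$, define an operator on $E_s^{\otimes N}$ by
$$F_{\mathbf l}=\bigotimes_{p=1}^N\big(I\otimes G_{l_p}^{1/2}\big).$$
Let $F$ stack the operators $F_{\mathbf l}$ with $\mathbf l\ne\mathbf0$. Since the $G_l$ sum to the identity,
$$F_{\mathbf0}^\top F_{\mathbf0}+F^\top F=I. \tag{3}$$
Set
$$D_{s+1}=\mathbb R\oplus\bigoplus_{\mathbf l\ne\mathbf0}E_s^{\otimes N}.$$
The summand indexed by $\mathbf l$ splits into the spaces $\bigotimes_p(D_{w_p}\otimes H)$. Give such a space the label $w_pl_p$, where $p$ is the first position with $l_p\ne0$. Give the extra summand $\mathbb R$ the label $*\cdots*$. This defines the pieces of $D_{s+1}$.

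Let $P_i$ be the orthogonal projection of $D_s$ onto the sum of the pieces $D_w$ with $i\in Z_w$. Define $C_i:D_s\to E_s$ by $C_iy=P_iy\otimes a_i$. Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,\frac1{100}]$ and $1$ on $[\frac14,\infty)$.

Stage $s$ consists of the following $\nu+2$ maps between spaces of symmetric matrices.

| Layer | Underlying spaces | Map used by component $i$ |
|---|---|---|
| Key | $D_s\to E_s$ | $Y\mapsto C_iYC_i^\top$ |
| Copy, for $j=1,\dots,\nu$ | $E_s^{\otimes2^{j-1}}\to E_s^{\otimes2^j}$ | $Y\mapsto Y\otimes Y$ |
| Read | $E_s^{\otimes N}\to D_{s+1}$ | $Y\mapsto\psi(\lVert F_{\mathbf0}YF_{\mathbf0}^\top\rVert^2)\oplus FYF^\top$ |

Concatenate stages $0,\dots,k-1$. This gives maps $A_{t,i}$ for $t=1,\dots,\bar t$, where $\bar t=k(\nu+2)=O(k\log M)$. Let $A_t=\frac1n\sum_iA_{t,i}$.

The variable is $\mathbf Y=(Y_1,\dots,Y_{\bar t})$, with $Y_t$ in the target space of $A_t$. We fix $Y_0=1$. With $h(Y)=\chi(\|Y\|)Y$, define
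$$p_{t,i}(Y,Y')=\big\langle h(Y'),A_{t,i}(h(Y))\big\rangle,$$
$$g_i(\mathbf Y)=\sum_{t=1}^{\bar t}\Big(\frac\Lambda2\|Y_t-\bar Y_t\|^2-p_{t,i}(Y_{t-1},Y_t)\Big),\qquad g=\frac1n\sum_ig_i .$$

The operators $C_i$, $F_{\mathbf0}$ and $F$ are contractions, and $\|h\|\le3$. So there is an absolute constant $\kappa\ge1$ such that every $p_{t,i}$ is bounded by $\kappa$, is $\kappa$-Lipschitz and is $\kappa$-smooth. Take $\Lambda=200\kappa^2$.

**Lemma 4 (No Early Stationary Points).**

1. Each $g_i$ is $L_0$-smooth, where $L_0=\Lambda+2\kappa$.
2. We have $g(0)=0$, $\ g\ge-\kappa\bar t$, and $\langle\nabla g(\mathbf Y),\mathbf Y\rangle\ge-6\kappa\bar t$.
3. We have $|g_i-g|\le2\kappa\bar t$ and $\|\nabla g_i-\nabla g\|\le4\kappa\sqrt{\bar t}$.
4. If $Y_{\bar t}=0$, then $\|\nabla g(\mathbf Y)\|>\frac1{16}$.

**Proof.** Write $\nabla_{Y_t}g=\Lambda(Y_t-\bar Y_t)-\Gamma_t(\mathbf Y)$. Each variable occurs in at most two of the terms $p_{t,i}$, so $\|\Gamma_t\|\le2\kappa$, and the same bound holds for each component. Also $\Gamma_t=0$ when $\|Y_t\|\ge3$, and $\langle Y_t-\bar Y_t,Y_t\rangle\ge0$. Parts 1–3 follow.

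For part 4 we use two properties, each for PSD matrices $Y$ and $Y'$:

- (a) Both $A_t(Y)$ and $\nabla_Y\langle Y',A_t(Y)\rangle$ are PSD.
- (b) If $\|Y\|=1$, then $\|A_t(Y)\|\ge\frac18$.

*Key layers.* Property (a) is immediate. Put $P=\frac1n\sum_iP_i=\frac{\lceil n/2\rceil}nI$. The compression of $A_t(Y)$ to $D_s\otimes e_0$ is
$$\frac1{2n}\sum_iP_iYP_i=\frac12PYP+\frac1{2n}\sum_i(P_i-P)Y(P_i-P)\succeq\frac18Y ,$$
which gives (b).

*Copy layers.* For every PSD $Z$ we have $\langle Y',Z\otimes Y+Y\otimes Z\rangle\ge0$. Both properties now follow from Proposition 2.

*Read layers.* Let $y'\ge0$ and $Y''\succeq0$ be the two diagonal blocks of $Y'$. The gradient in (a) is
$$2y'\psi'\,F_{\mathbf0}^\top F_{\mathbf0}YF_{\mathbf0}^\top F_{\mathbf0}+F^\top Y''F\succeq0 .$$
For (b), multiply (3) by $Y^{1/2}$ on both sides and use $\|X^\top X\|=\|XX^\top\|$. This gives $\|F_{\mathbf0}YF_{\mathbf0}^\top\|+\|FYF^\top\|\ge1$. So either $\psi=1$ or $\|FYF^\top\|\ge\frac12$.

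Now suppose $\|\nabla g(\mathbf Y)\|\le\frac1{16}$. Then $\|Y_t-\bar Y_t\|\le3\kappa/\Lambda$ for every $t$. With $\bar{\mathbf Y}=(\bar Y_t)_t$, it follows that $\|\Gamma_t(\mathbf Y)-\Gamma_t(\bar{\mathbf Y})\|\le12\kappa^2/\Lambda<\frac1{16}$. Hence
$$\big\|\Gamma_t(\bar{\mathbf Y})-\Lambda(Y_t-\bar Y_t)\big\|<\tfrac18\qquad\text{for every }t. \tag{4}$$

If $Y_{\bar t}=0$, there is a first $t\ge1$ with $\|\bar Y_t\|<1$. For this $t$ we have $\bar Y_t=(Y_t)_+$, so $Y_t-\bar Y_t\preceq0$. Since $h$ is the identity near the unit ball, (a) shows that the matrix in (4) dominates the PSD matrix $A_t(\bar Y_{t-1})$. By (b), its norm is at least $\frac18$. This contradicts (4). $\square$

#### B.2.4 What a schedule can reach

**Lemma 5 (Reachable Subspaces).** Every schedule $\pi\in[n]^Q$ has subspaces $\{0\}=V^0\subseteq\dots\subseteq V^Q$ with the following properties.

1. $V^q$ depends only on $i_1,\dots,i_q$.
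2. $\nabla g_{i_q}(V^{q-1})\subseteq V^q$.
3. If $\tau_\pi(w)>Q$ for all words $w$ of length $k$, then $Y_{\bar t}=0$ on $V^Q$.

**Proof.** Write $\tau=\tau_\pi$. For $q\le\tau(w)$ let $H_w^q=\{0\}$. For $q>\tau(w)$ let
$$H_w^q=H\big(Z_w\cap\{i_{\tau(w)+1},\dots,i_q\},\ q-\tau(w)\big).$$
Let $D_\emptyset^q=\mathbb R$. Given subspaces $D_w^q\subseteq D_w$ for the words of length $s$, define
$$W_s^q=\bigoplus_wD_w^q\otimes H_w^q\subseteq E_s,\qquad X_{s+1}^q=\{0\}\oplus\bigoplus_{\mathbf l\ne\mathbf0}F_{\mathbf l}\,(W_s^q)^{\otimes N}\subseteq D_{s+1}.$$
The space $X_{s+1}^q$ is a direct sum of spaces $\bigotimes_p\big(D_{w_p}^q\otimes G_{l_p}^{1/2}H_{w_p}^q\big)$. Each of these lies in a single labelled piece of $D_{s+1}$. Collecting them by label defines $D_w^q$ for the words of length $s+1$.

Let $V^q$ be the product, over all layers, of the corresponding spaces $\mathrm{Sym}\big((W_s^q)^{\otimes2^j}\big)$ for $0\le j\le\nu$ and $\mathrm{Sym}(X_{s+1}^q)$. These spaces increase with $q$, vanish at $q=0$, and depend only on $i_1,\dots,i_q$.

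We claim that
$$D_w^q\ne\{0\}\quad\Longrightarrow\quad q\ge\tau(w). \tag{5}$$
This is clear at the root. If $D_{wl}^q\ne\{0\}$, then $G_lH_w^q\ne\{0\}$. By Lemma 3(2), either $q-\tau(w)\ge n$, or $l\in Z_w$ and $l$ was queried in the interval $(\tau(w),q]$. In both cases $q\ge\tau(wl)$. This proves (5), and hence part 3.

For part 2, let $i=i_q$. If $Y\in\mathrm{Sym}(X)$, then $\bar Y$ and $h(Y)$ lie in $\mathrm{Sym}(X)$. The derivative of $h$ at $Y$ is self-adjoint and also preserves this space. So it suffices to take $Y,Y'$ in the spaces of time $q-1$, with $\|Y\|\le3$, and to check that $A_{t,i}(Y)$ and $\nabla_Y\langle Y',A_{t,i}(Y)\rangle$ lie in the spaces of time $q$.

*Key layers.* If $C_iD_w^{q-1}\ne\{0\}$, then $i\in Z_w$, and $q>\tau(w)$ by (5). Thus $a_i\in H_w^q$ and $C_iD_w^{q-1}\subseteq W_s^q$. In the other direction, $C_i^\top$ maps $D_w^{q-1}\otimes H$ into $D_w^{q-1}$.

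*Copy layers.* If $Y\in\mathrm{Sym}(X)$, then $Y\otimes Y\in\mathrm{Sym}(X\otimes X)$. If $Y'\in\mathrm{Sym}(X\otimes X)$, then $\langle Y',Y\otimes Y\rangle$ depends only on the compression of $Y$ to $X$. Its gradient therefore lies in $\mathrm{Sym}(X)$.

*Read layers.* Put $W=W_s^{q-1}$. By Lemma 3(3), the compression of $I\otimes G_0$ to $W$ has operator norm at most $1-\frac1{24M^3}$. Taking tensor powers gives $\|F_{\mathbf0}y\|^2\le e^{-4}\|y\|^2$ on $W^{\otimes N}$. Hence $\|F_{\mathbf0}YF_{\mathbf0}^\top\|\le3e^{-4}<\frac1{10}$, and both $\psi$ and $\psi'$ vanish.

For the remaining linear part, $FW^{\otimes N}$ lies in $X_{s+1}^{q-1}$ by definition. In the other direction, Lemma 3(1) gives
$$F_{\mathbf l}^\top F_{\mathbf l}W^{\otimes N}=\bigotimes_p(I\otimes G_{l_p})W\subseteq(W_s^q)^{\otimes N}$$
for every $\mathbf l$. $\square$

#### B.2.5 Arbitrary query points

Let $P_V$ denote the orthogonal projection onto a subspace $V$.

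**Lemma 6 (Flattening).** Let $\varphi$ be $L_0$-smooth on a Euclidean space, and let $\mathcal F$ be a finite family of subspaces. Put $V^+=V+\mathrm{span}\,\nabla\varphi(V)$. For every $\gamma>0$ there are a $2L_0$-smooth function $\tilde\varphi$ and a radius $\rho>0$ such that

- $|\tilde\varphi-\varphi|\le\gamma$ and $\|\nabla\tilde\varphi-\nabla\varphi\|\le\gamma$ everywhere, and
- $\tilde\varphi(y)=\tilde\varphi(P_Xy)$ whenever $V\in\mathcal F$, $\ X\supseteq V^+$ is a subspace, and $\mathrm{dist}(y,V)<\rho$.

**Proof.** Call a function *flat near $V$* if it is unchanged by $P_{V^+}$ within some fixed distance of $V$. Within that distance it is then unchanged by $P_X$ for every $X\supseteq V^+$. Indeed, $P_X$ does not increase the distance to $V$, and $P_{V^+}P_X=P_{V^+}$.

Close $\mathcal F$ under intersections, and fix the spaces $V^+$ using the original $\varphi$. Note that $V\subseteq W$ implies $V^+\subseteq W^+$. We process the members of $\mathcal F$ in order of nondecreasing dimension, modifying $\varphi$ each time. We maintain two invariants:

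- (i) $\nabla\varphi(W)\subseteq W^+$ for all $W\in\mathcal F$.
- (ii) $\varphi$ is flat near every processed subspace.

To process $V$, let $r(y)=\mathrm{dist}(y,V)$ and $\zeta=\varphi\circ P_{V^+}-\varphi$. Let $\ell$ be the current smoothness constant. By (i), both $\zeta$ and $\nabla\zeta$ vanish on $V$. Hence $|\zeta|\le\ell r^2$ and $\|\nabla\zeta\|\le2\ell r$. For small $\beta,\rho'>0$, set
$$\theta(y)=\chi\Big(3+\beta\ln\frac{r(y)}{\rho'}\Big),\qquad\hat\varphi=\varphi+\theta\zeta ,$$
with $\theta=1$ on $V$. The function $\theta$ equals $1$ for $r\le\rho'e^{-1/\beta}$ and $0$ for $r\ge\rho'$. Its gradient has norm $O(\beta/r)$, and its Hessian has operator norm $O(\beta/r^2)$.

Almost everywhere, $\nabla^2\hat\varphi$ is therefore a convex combination of $\nabla^2\varphi$ and $\nabla^2(\varphi\circ P_{V^+})$, plus an operator of norm $O(\beta\ell)$. Since $\nabla\hat\varphi$ is locally Lipschitz, $\hat\varphi$ is $(1+O(\beta))\ell$-smooth. Values change by $O(\ell\rho'^2)$ and gradients by $O(\ell\rho')$. Also $\hat\varphi$ is flat near $V$, because it equals $\varphi\circ P_{V^+}$ there.

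It remains to check the invariants for each $W\in\mathcal F$.

*Case $W\supseteq V$.* Such a $W$ has not been processed earlier, so only (i) is at issue. For $y\in W$, the vector $\nabla\hat\varphi(y)$ is a linear combination of $\nabla\varphi(y)$, a vector in $V^+$, and $y-P_Vy$. All three lie in $W^+$.

*Case $W\not\supseteq V$.* The space $V\cap W$ has smaller dimension than $V$, so it has been processed. By (ii) and $(V\cap W)^+\subseteq V^+$, the function $\zeta$ vanishes within a fixed distance of $V\cap W$. By equivalence of norms on $(V\cap W)^\perp$, there is a constant $C_{V,W}$ with
$$\mathrm{dist}(y,V\cap W)\le C_{V,W}\max\{\mathrm{dist}(y,V),\mathrm{dist}(y,W)\}.$$
For small $\rho'$, it follows that $\theta\zeta=0$ within distance $\rho'$ of $W$. Both invariants for $W$ are preserved.

There are finitely many steps. Choosing $\beta$ and $\rho'$ small enough in each proves the lemma. $\square$

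**Proof of Theorem 2.** Fix a list $\Pi$ with $|\Pi|\le2^R$. Choose the sets $Z_w$ by Lemma 2, and let $d_0$ be the dimension of the domain of $g$.

Apply Lemma 6 to each $g_i$ with $\gamma=\frac1{128}$, where $\mathcal F$ consists of the spaces $V^q$ of all schedules in $[n]^Q$. This gives functions $\tilde g_i$ with average $\tilde g$, and a common radius $\rho$. We may assume $\rho\le\gamma/L_0$.

*The instance.* Let $U:\mathbb R^{d_0}\to\mathbb R^d$ be a uniformly random linear isometry. For a large radius $r$, define
$$f_i(x)=\chi(\|x\|/r)\,\tilde g_i(U^\top x)+L_1(\|x\|-r)_+^2 .$$
For large $r$, we have $|\tilde g_i|\le10L_0r^2$ and $\|\nabla\tilde g_i\|\le7L_0r$ on the ball of radius $3r$. So we can choose the absolute constant $L_1$ such that the first term is $L_1$-smooth and has gradient norm at most $L_1r$. Then $f_i$ is $3L_1$-smooth. By Lemma 4, for large $r$,
$$f(0)-\inf f\le\kappa\bar t+1,\qquad\|\nabla f_i-\nabla f\|\le4\kappa\sqrt{\bar t}+1. \tag{6}$$

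*Points with a large gradient.* If $\|x\|\ge2r$, then $\|\nabla f(x)\|\ge L_1r\ge1$.

If $\|x\|<2r$, put $y=U^\top x$. Then $\nabla f(x)=U\nabla\tilde g(y)+\mu x$, where $\mu\ge0$, and $\mu=0$ unless $\|x\|>r$. When $\mu>0$, take the inner product with $x/\|x\|$ and use Lemma 4(2). For large $r$ this gives
$$\mu\|x\|\le\|\nabla f(x)\|+\gamma+6\kappa\bar t/r\le\|\nabla f(x)\|+2\gamma .$$
In either case, $\|\nabla g(y)\|\le2\|\nabla f(x)\|+3\gamma$.

Suppose that $y$ is within distance $\rho$ of the space $V^Q$ of a schedule in $\Pi$. Lemmas 2, 4 and 5 give $\|\nabla g(y)\|\ge\frac1{16}-\gamma$. For every schedule in $\Pi$ we have therefore shown that
$$\|x\|\ge2r\ \text{ or }\ \mathrm{dist}(U^\top x,V^Q)<\rho\quad\Longrightarrow\quad\|\nabla f(x)\|\ge\tfrac1{64}. \tag{7}$$

*Queries stay near the reachable subspaces.* Write $x_{Q+1}=\hat x$. Call $x_q$ *good* if $\|x_q\|>3r$ or $\mathrm{dist}(U^\top x_q,V^{q-1})<\rho$.

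Consider an ideal oracle that answers query $q$ with $UP_{V^q}$ in place of $U$. By Lemmas 5 and 6, the ideal and real functions agree in a neighborhood of every good query. The two runs thus coincide as long as the queries of the ideal run are good.

Fix the algorithm's coins and a prefix of $q-1$ indices. In the ideal run, the event that this prefix occurs is determined by $UP_{V^{q-1}}$. On that event, so is $x_q$. Given $UP_{V^{q-1}}$, the restriction of $U$ to $(V^{q-1})^\perp$ is a uniformly random isometry into $(UV^{q-1})^\perp$. Hence the conditional expectation of $\mathrm{dist}(U^\top x_q,V^{q-1})^2$ is at most $d_0\|x_q\|^2/(d-d_0)$.

By Markov's inequality, the probability that one of $x_1,\dots,x_{Q+1}$ is not good is at most
$$\frac{9(Q+1)r^2d_0}{(d-d_0)\rho^2}.$$
This is below $0.01$ for large $d$. There are finitely many lists $\Pi$, so one $d$ works for all of them. We use that $d$ and the list that the algorithm uses in that dimension.

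Averaging over $U$ and applying (7), we find a fixed $U$ for which $\|\nabla f(\hat x)\|\ge\frac1{64}$ with probability at least $0.99$.

*Rescaling.* Let $\beta=128\epsilon$ and $a=3L_1\beta/L$, and replace $f_i(x)$ by $a\beta f_i(x/a)$. An algorithm for the rescaled instance is an algorithm for the original one with the same schedules. The new components are $L$-smooth and all gradients are multiplied by $\beta$, so the bound $\frac1{64}$ becomes $2\epsilon$.

By (6), the new gap is $O(\epsilon^2\bar t/L)$ and the new variance parameter is $O(\epsilon\sqrt{\bar t})$. Since $\bar t=O(k\log M)=O(cK)$, these are at most $\Delta$ and $\sqrt{L\Delta}$ when $c$ is a small enough absolute constant. $\square$

**Proof of Theorem 4.** Sufficiency is Theorem 3.

For necessity, decrease $\Delta$ to $\min\{\Delta,\sigma^2/L\}$, so that the instances of Theorem 2 satisfy both assumptions. Since $Q=O(\epsilon^{-3})$, we may take $k=\Theta\big(\epsilon^{-2}/\log(1/\epsilon)\big)$. As $n=\Omega(\epsilon^{-2})$, for small $\epsilon$ we have
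$$\frac{nk}{2eQ}=\Omega\Big(\frac{n\epsilon}{\log(1/\epsilon)}\Big)\ge n^{1/3}.$$
A successful algorithm must violate (1). Hence
$$R\ge\frac k3\log n=\Omega\Big(\frac{\log n}{\epsilon^2\log(1/\epsilon)}\Big).\qquad\square$$
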